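# How much invalid instruments can improve estimation in Mendelian randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mendelian randomization (MR) studies often combine a core of trusted genetic instruments with hundreds of weak variants that may affect the outcome directly. Patel, DiTraglia, Zuber and Burgess showed that selecting some of these variants can lower mean square error. They asked how the bias-variance trade-off is best handled, and how assumptions on pleiotropy affect inference. We answer both questions for every restriction on the size of direct effects that treats the additional variants symmetrically, whether or not it is convex. Under local pleiotropy, any estimator or honest confidence interval, however it selects instruments, is asymptotically matched by a function of finitely many polynomial moments of the summary data. The match holds at all patterns of pleiotropy simultaneously. This identifies the exact minimax risk and the exact minimax length of honest intervals, and we attain both without knowing the instrument strengths. If the absolute direct effects of $p$ variants can sum to $L\sqrt p$ standard errors, then, up to a logarithmic factor, those variants are worth $p/(1+L)^2$ valid ones. Their minimax value is zero precisely when $L$ diverges, as it does under a majority rule. We also derive sharp constants for support, $\ell_q$ and sparsity restrictions.

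## 1 Introduction

### 1.1 Background

An MR study estimates a causal effect by comparing the associations of genetic variants with an exposure and with an outcome. Some variants may be understood well enough to be trusted as instruments. Many more are typically available, but each is weak and each may be pleiotropic, affecting the outcome by a route that avoids the exposure.

Patel, DiTraglia, Zuber and Burgess (2021) (henceforth PDZB) proposed using such variants deliberately. Extending DiTraglia (2016), they choose among candidate instrument sets by estimated asymptotic mean square error (AMSE), and they shorten honest confidence intervals by bounding each direct effect. Their analysis describes particular procedures. It leaves open how much could be gained by the best procedure, which might search all $2^p$ subsets, cluster the ratio estimates or discard outliers. It also leaves open which assumptions on pleiotropy make a guaranteed gain possible.

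### 1.2 Recent developments

Related work falls into two groups. The first gives optimality results for a fixed number of strong moment conditions. Armstrong and Kolesár (2021), the closest predecessor of this paper, reduce locally misspecified moment models to a Gaussian experiment. Using Donoho (1994), they obtain near-optimal intervals under convex, symmetric restrictions. Bickel (1984) and Armstrong et al. (2025) combine an unbiased and a biased estimator when no bound on the bias is known. These results do not cover many weak instruments, whose individual strengths cannot be estimated consistently.

The second group allows many or weak instruments. Kolesár et al. (2015), Zhao et al. (2020) and Kline (2026) obtain valid inference under orthogonal, balanced or exchangeable direct effects. Kang et al. (2016) and Bowden et al. (2016) assume that most instruments are valid. Lee (2026) makes the support restrictions of Conley et al. (2012) robust to weak instruments. When all instruments are valid, the efficient score is that of the errors-in-variables model (Bickel and Ritov, 1987), used in MR by Zhao et al. (2019). For a Gaussian location with sparsely shifted means, Carpentier et al. (2021), Kotekal and Gao (2025) and Wang et al. (2026) derive optimal rates. A threshold at $\sqrt p$ shifted observations, and logarithmic gains from nonlinear statistics, already appear in that literature.

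We know of no exact efficiency theory that allows many weak instruments together with general restrictions on their invalidity.

### 1.3 Scope of this paper

We provide such a theory. Theorem 1 is a complete class theorem for all estimators and honest intervals, and Theorem 2 gives the exact minimax values and procedures that attain them. Theorem 3 shows that one index of the restriction determines, up to a logarithmic factor, what the additional variants are worth. Theorem 4 gives sharp constants, and shows that screening variants on their outcome associations is unnecessary under convex restrictions.

The central observation is that sampling noise smooths the cloud of genetic associations. Under any restriction that leaves the additional variants useful, the possible perturbations of this cloud form a compact subset of a Hilbert space. This holds both for tiny direct effects shared by all variants and for appreciable ones confined to about $\sqrt p$ variants.

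Several tools are borrowed. They include Le Cam's limit experiments (van der Vaart, 1998), the Hunt–Stein averaging argument, shrinking contamination neighbourhoods (Rieder, 1994), and the pairing of Hermite polynomials with moment-matching priors (Cai and Low, 2011). Chebyshev polynomials are used against mean shifts by Carpentier et al. (2021).

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $z=\Phi^{-1}(1-\alpha/2)$, and $\delta_x$ for a point mass. The Hermite polynomial $\mathrm{He}_a$ has mean $m^a$ under $N(m,1)$. Limits are as $p\to\infty$ unless stated otherwise. All proofs are in the Supplementary Material.

## 2 Summary data and restrictions on pleiotropy

### 2.1 Two-sample summary data

There are $p$ additional variants, indexed by $j\in[p]$, and a separate set $V$ of valid instruments.

**Assumption 1** (summary data). The estimates $\hat\beta_{X_j}\sim N(\beta_{X_j},\sigma_{X_j}^2)$ and $\hat\beta_{Y_j}\sim N(\beta_{Y_j},\sigma_{Y_j}^2)$, $j\in V\cup[p]$, are independent. The standard errors are known, and $\sigma_{X_j}/\sigma_{Y_j}$ does not depend on $j$.

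A common ratio is natural when each study has the same sample size at every variant. Dividing by the standard errors, and absorbing their ratio into the causal effect $\theta$, gives
$$X_j\sim N(b_j,1),\qquad Y_j\sim N(\theta b_j+\tau_j,1),\qquad \tau_j=0\ \text{ for } j\in V.$$
Thus the direct effects $\tau=(\tau_1,\dots,\tau_p)$ are measured in standard errors. With $\omega=(1+\theta^2)^{1/2}$, rotate the data as in Moreira (2003):
$$T_j(\theta)=(X_j+\theta Y_j)/\omega,\qquad U_j(\theta)=(Y_j-\theta X_j)/\omega .$$
At the true $\theta$, these are independent $N(\mu_j,1)$ and $N(\tau_j/\omega,1)$ variables, where $\mu_j=\omega b_j+\theta\tau_j/\omega$. We call $\mu_j$ the strength and $U_j$ the residual of variant $j$. We use $(\theta,\mu,\tau)$ as the parameter, and all its components are non-random.

### 2.2 Valid and additional instruments

For a distribution $G$, let $\mu\sim G$ and $T\mid\mu\sim N(\mu,1)$, and put $I(G)=\mathbb E[\mathbb E(\mu\mid T)^2]$.

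**Assumption 2** (many weak instruments). For a fixed $B>1$, we have $|\theta|\le B$ and $|\mu_j|\le B$ for $j\in[p]$. The valid instruments are of one of two kinds.

(a) $|V|=o(p)$. We then put $\eta_V=\omega^{-4}\sum_{j\in V}\mu_j^2$.

(b) $|V|/p\to v\in(0,\infty)$, and their strengths lie in $[-B,B]$ with empirical distribution $G_V$. We then put $\eta_V=\omega^{-4}|V|I(G_V)$.

In either case, $\sigma_p^2=p/\eta_V$ lies in $[1/B,B]$.

This describes a number of variants comparable to the sample size. Case (a) is a small, strong core, as in the applications of PDZB, and case (b) is a large, weak one.

In case (a), the *Valid estimator* $\hat\theta_V$ is the limited information maximum likelihood (LIML) estimator, which minimises $\sum_{j\in V}U_j(\theta)^2$, truncated to $[-2B,2B]$. In case (b), it is the efficient one-step version in Lemma S.1. In both cases its asymptotic variance is $1/\eta_V$.

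### 2.3 Restrictions on pleiotropy

**Assumption 3** (size of direct effects). We have $\tau\in\mathcal C_p$ for a known, non-empty, permutation-invariant set $\mathcal C_p\subset[-B,B]^p$. If $\tau\in\mathcal C_p$ and $|\tau_j'|\le|\tau_j|$ for all $j$, then $\tau'\in\mathcal C_p$. The limit
$$L=\lim_{p\to\infty}\ \sup_{\tau\in\mathcal C_p}p^{-1/2}\sum_{j=1}^p|\tau_j|\in[0,\infty]$$
exists.

The restriction concerns only the sizes of direct effects, and it ignores the labels of the additional variants. As in PDZB, direct effects are at most of the order of the standard errors. Corollary 1 removes this bound from one of our conclusions.

Let $G_p$ be the empirical distribution of $\mu_1,\dots,\mu_p$, and let $\nu_p=(\theta,\sigma_p^2,G_p)$. Fix a possible limit $\nu=(\theta_0,\sigma^2,G)$ with $|\theta_0|<B$, $1/B<\sigma^2<B$ and $G\ne\delta_0$. A *local sequence* is a sequence of parameter values, indexed by an infinite set of $p$, that satisfies Assumptions 1–3 and has $\nu_p\to\nu$. In limiting quantities, $\omega$ refers to $\theta_0$.

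When $L<\infty$, we record the pattern of pleiotropy in the signed measure
$$\Lambda_p=p^{-1/2}\sum_{j=1}^p\tau_j\,\delta_{(\mu_j,\tau_j)}$$
on $[-B,B]^2$. Let $\mathcal K$ be the set of its weak limits along local sequences. This set is compact.

**Assumption 4** (convergence). If $L<\infty$, every $\Lambda\in\mathcal K$ is the limit along a local sequence indexed by all large $p$.

This only prevents the restriction from oscillating with $p$. It always holds after passing to a subsequence, because the closed subsets of a compact metric space are compact in the Hausdorff metric.

Define $\mathrm{AMSE}(\hat\theta)$ as the supremum of $\limsup p\,\mathbb E(\hat\theta-\theta)^2$ over local sequences. Define $\mathrm{AMSE}(\hat\theta,\Lambda)$ in the same way, using only sequences with $\Lambda_p\to\Lambda$. For an interval $CI$, define $\mathrm{Len}(CI)$ and $\mathrm{Len}(CI,\Lambda)$ analogously from $\sqrt p$ times its expected length. An interval is *honest* if its coverage has limit inferior at least $1-\alpha$ along every local sequence. Procedures may be randomised.

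### 2.4 Examples

*The $\ell_q$ restriction*, for $1<q\le\infty$, is $(p^{-1}\sum_j|\sqrt p\,\tau_j|^q)^{1/q}\le L$. For $q=2$ this is the idiosyncratic pleiotropy model of PDZB with an explicit constant. For $q=\infty$ it is their support restriction, $|\tau_j|\le L/\sqrt p$. Here
$$\mathcal K=\{t(m)G(dm)\otimes\delta_0:\ \|t\|_{L^q(G)}\le L\}.$$

*The sparsity restriction* allows at most $L\sqrt p/B$ non-zero direct effects. Here
$$\mathcal K=\{\tau\,\Pi(dm,d\tau):\ \Pi\ge0\text{ has total mass at most }L/B\}.$$

Lemma S.6 verifies both descriptions and Assumption 4. *The majority rule* allows fewer than $p/2$ non-zero direct effects, and has $L=\infty$.

## 3 Optimal estimation and inference under local pleiotropy

### 3.1 Moment procedures

Let $\mathcal P$ be the span of the polynomials $\mathrm{He}_a(T)\mathrm{He}_c(U)$ with $a\ge0$ and $c\ge1$. Each has mean zero for a valid instrument of any strength. For $\psi\in\mathcal P$, define
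$$\hat D(\psi)=p^{-1/2}\sum_{j=1}^p\psi\big(T_j(\hat\theta_V),U_j(\hat\theta_V)\big).$$
For example, $\psi=TU$ gives the LIML score of the additional variants. A *moment estimator* has the form
$$\hat\theta_d=\hat\theta_V+p^{-1/2}d\big(\hat D(\psi_1),\dots,\hat D(\psi_r)\big),$$
where the *moment rule* $d$ is bounded and Lipschitz. Neither $d$ nor $\psi_1,\dots,\psi_r\in\mathcal P$ changes with $p$. A *moment interval* has two such estimators as its endpoints.

### 3.2 The limit experiment

Let $\mu\sim G$ and $T\mid\mu\sim N(\mu,1)$, let $f$ be the density of $T$, and let $U\sim N(0,1)$ be independent of both. Let $H$ be the Hilbert space of square-integrable functions $\psi(T,U)$ with $\mathbb E(\psi\mid T)=0$. The set $\mathcal P$ is dense in $H$, since $(T,U)$ has exponential moments. Define
$$s=\omega^{-2}\,\mathbb E(\mu\mid T)\,U,\qquad k_\Lambda=\int\frac{\phi(T-m)}{f(T)}\sum_{c\ge1}\frac{\tau^{c-1}\mathrm{He}_c(U)}{\omega^c\,c!}\,\Lambda(dm,d\tau). \tag{1}$$
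These are the scores for the causal effect and for pleiotropy. The series equals $(e^{\tau U/\omega-\tau^2/(2\omega^2)}-1)/\tau$.

In the *limit experiment*, the unknowns are $h\in\mathbb R$ and $\Lambda\in\mathcal K$, and we observe
$$Z_V=h+\xi,\qquad Z(\psi)=\langle hs+k_\Lambda,\psi\rangle+W(\psi),\quad\psi\in H. \tag{2}$$
Here $\xi\sim N(0,\sigma^2)$, and $W$ is an independent centred Gaussian process with covariance $\langle\psi,\psi'\rangle$. The counterpart of $\hat D$ is
$$D(\psi)=Z(\psi)-Z_V\langle s,\psi\rangle=\langle k_\Lambda-\xi s,\psi\rangle+W(\psi).$$

A *rule* is any measurable, possibly randomised, function $d$ of $D$. The estimator $Z_V+d$ of $h$ has risk
$$R(d,\Lambda)=\mathbb E_\Lambda(\xi+d)^2 .$$
An interval rule $(d^-,d^+)$ has coverage $\mathbb P_\Lambda(d^-\le-\xi\le d^+)$ and expected length $\mathbb E_\Lambda(d^+-d^-)$.

### 3.3 A complete class of procedures

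**Theorem 1** (Complete class). Suppose that Assumptions 1–4 hold with $L<\infty$, and let $\varepsilon>0$.

(i) Every moment estimator has $\mathrm{AMSE}(\hat\theta_d,\Lambda)=R(d,\Lambda)$ for all $\Lambda\in\mathcal K$. The coverage and scaled expected length of a moment interval likewise converge to their values in (2).

(ii) For every estimator $\hat\theta$, there is a moment estimator such that
$$\mathrm{AMSE}(\hat\theta_d,\Lambda)\le \mathrm{AMSE}(\hat\theta,\Lambda)+\varepsilon\quad\text{for all }\Lambda\in\mathcal K .$$

(iii) For every honest interval $CI$, there is an honest moment interval $CI'$ such that $\mathrm{Len}(CI',\Lambda)\le\mathrm{Len}(CI,\Lambda)+\varepsilon$ for all $\Lambda\in\mathcal K$.

No regularity is required of $\hat\theta$ or $CI$. The theorem therefore covers exhaustive subset search, data-driven clustering, penalisation, and median or mode estimators. It concerns the whole risk function, so it also covers procedures that accept a higher risk at some $\Lambda$ for a lower risk at others.

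### 3.4 Minimax estimators and intervals

Let $R^*$ be the infimum of $\mathrm{AMSE}(\hat\theta)$ over all estimators. Let $\ell^*$ be the infimum of $\mathrm{Len}(CI)$ over all honest intervals. The rules in Theorem 1 may depend on the unknown $\nu$, but this dependence can be removed when attaining $R^*$ and $\ell^*$.

**Theorem 2** (Exact minimax values). Under Assumptions 1–4 with $L<\infty$,
$$R^*=\inf_d\sup_{\Lambda\in\mathcal K}R(d,\Lambda),\qquad \ell^*=\inf_{(d^-,d^+)}\sup_{\Lambda\in\mathcal K}\mathbb E_\Lambda(d^+-d^-),$$
where the second infimum is over interval rules with coverage at least $1-\alpha$ on $\mathcal K$. There are an estimator and an honest interval, constructed from the data, $B$ and $(\mathcal C_p)$, that attain these values at every such $\nu$.

## 4 The value of invalid instruments

### 4.1 An inverse-square law

We measure the contribution of the additional variants by the precision they add,
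$$J=1/R^*-1/\sigma^2 .$$
Let $\kappa(L)=\log(L+3)/\log\log(L+3)$.

**Theorem 3** (Value of the additional variants). Suppose that Assumptions 1–4 hold.

(i) If $L=0$, then $J=\|s\|^2=\omega^{-4}I(G)$, as if every variant were known to be valid.

(ii) If $L<\infty$, then $\ell^*<2z\sigma$ and
$$\frac{c}{(1+L)^2}\le J\le\frac{C\,\kappa(L)^2}{(1+L)^2},$$
where $c,C>0$ depend only on $B$ and $G$. If each $\mathcal C_p$ is convex, the factor $\kappa(L)^2$ can be removed.

(iii) If $L=\infty$, then $R^*=\sigma^2$ and $\ell^*=2z\sigma$. Thus the Valid estimator and its usual interval are minimax.

A restriction therefore improves worst-case inference exactly when it improves worst-case estimation. Part (iii) applies to the majority rule, and even to the assumption that 99% of the additional variants are valid.

**Corollary 1** (Direct effects of any size). Drop the bounds on $\mu_j$ and $\tau_j$ for $j\in[p]$, keep $G$ supported in $[-B,B]$, and define $L$ with $\min(|\tau_j|,1)$ in place of $|\tau_j|$. Then $R^*<\sigma^2$ if and only if $L<\infty$.

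### 4.2 When screening is needed

Call a moment rule a *weighting rule* if it uses only polynomials of the form $w(T)U$. Such a rule sees sums of residuals weighted by estimated strength, and cannot single out a variant because its residual is large. Let $J_w$ be the value of $J$ when only weighting rules are allowed. Write $\|b\|_q$ for the $L^q(G)$ norm of $m\mapsto m/\omega$.

**Theorem 4** (Sharp constants). Suppose that Assumptions 1–4 hold with $L<\infty$. In (ii) and (iii), $\nu$ is fixed and $L\to\infty$ after $p\to\infty$.

(i) If each $\mathcal C_p$ is convex, then $J_w=J$.

(ii) Under the $\ell_q$ restriction, $J\sim\pi^2\|b\|_q^2/L^2$.

(iii) Under the sparsity restriction,
$$J_w\sim\frac{\pi^2\|b\|_1^2}{L^2},\qquad J\sim\frac{\pi^2\|b\|_1^2}{L^2}\left(\frac{2\log L}{\log\log L}\right)^2 .$$

Both bounds in Theorem 3(ii) are therefore attained in order. Under the two size restrictions used by PDZB, screening individual residuals cannot lower the minimax risk. Under sparsity, nonlinear use of the residuals multiplies the gain by an unbounded factor.

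### 4.3 A linear procedure for support restrictions

The construction behind Theorem 2 is not designed for computation, but the $\ell_q$ restriction admits a simple substitute. For a polynomial $w$, let $\bar w(m)$ be its mean under $N(m,1)$. With $1/q+1/q'=1$, put
$$v(w)=\frac{\omega^2\,\mathbb E\,w(T)^2+L^2\|\bar w\|^2_{L^{q'}(G)}}{\big\{\int (m/\omega)\,\bar w(m)\,G(dm)\big\}^2}.$$
Scale $\psi=w(T)U$ so that $\langle s,\psi\rangle=1$. By Lemmas S.2 and S.7, the estimator
$$\hat\theta_V+p^{-1/2}\frac{\sigma^2}{\sigma^2+v(w)}\hat D(\psi)$$
has worst-case AMSE $\{\sigma^{-2}+v(w)^{-1}\}^{-1}$.

Minimising $v(w)$ with the denominator held fixed is a convex problem, and it gives the minimax affine risk in (2). For a bounded linear functional of a Gaussian mean in a closed convex set, the minimax affine risk is at most $5/4$ of the minimax risk (Donoho, 1994). By Theorem 2, this guarantee now holds against every MR estimator.

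Using a small multiple of $\hat D(\psi)$ also gives an honest interval that is strictly shorter than the Valid interval, for every finite $L$ (see the proof of Theorem 3). For comparison, the support-restricted intervals in Table 2 of PDZB are up to 53% longer than the Valid interval.

### 4.4 Estimation without a known bound

The focused estimator of PDZB does not use a bound on pleiotropy. In that setting, the natural trade-off is between risk when the variants are valid and worst-case risk.

**Corollary 2** (Unknown bound). Suppose that Assumptions 1–2 hold and that, under the $\ell_2$ restriction for every $L$, an estimator has $\mathrm{AMSE}(\hat\theta,0)\le r_0$ and $\mathrm{AMSE}(\hat\theta)\le r_1<\infty$. For each $\varepsilon>0$, a weighting rule based on a single sum $\hat D(w(T)U)$ has AMSE at most $r_0+\varepsilon$ at $\Lambda=0$, and at most $r_1+\varepsilon$ at every $\Lambda$.

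The weight $w$ approximates a multiple of $\mathbb E(\mu\mid T)$. Searching over instrument sets thus cannot improve this trade-off, which reduces to the two-estimator problem of Bickel (1984) and Armstrong et al. (2025).

## 5 Conclusion

When many weak variants may be slightly invalid, the choice among exponentially many instrument sets reduces to a Gaussian problem in polynomial moments. The reduction gives exact optimality results for all symmetric restrictions on the size of pleiotropy. It also shows that a guaranteed improvement on the Valid estimator requires the average direct effect to be $O(p^{-1/2})$ standard errors.

The results are asymptotic, and they assume independent variants and a common ratio of standard errors. The exact constants require direct effects bounded by a fixed number of standard errors. Balanced pleiotropy restricts the signs of direct effects as well as their sizes, so it lies outside Assumption 3.

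## References

Armstrong, T. B., P. Kline, and L. Sun (2025). Adapting to misspecification. *Econometrica* 93.

Armstrong, T. B. and M. Kolesár (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12, 77–108.

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics* 9, 1301–1309.

Bickel, P. J. (1984). Parametric robustness: small biases can be worthwhile. *Annals of Statistics* 12, 864–879.

Bickel, P. J. and Y. Ritov (1987). Efficient estimation in the errors in variables model. *Annals of Statistics* 15, 513–540.

Bowden, J., G. Davey Smith, P. C. Haycock, and S. Burgess (2016). Consistent estimation in Mendelian randomization with some invalid instruments using a weighted median estimator. *Genetic Epidemiology* 40, 304–314.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

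Carpentier, A., S. Delattre, E. Roquain, and N. Verzelen (2021). Estimating minimum effect with outlier selection. *Annals of Statistics* 49, 272–294.

Conley, T. G., C. B. Hansen, and P. E. Rossi (2012). Plausibly exogenous. *Review of Economics and Statistics* 94, 260–272.

DiTraglia, F. J. (2016). Using invalid instruments on purpose: focused moment selection and averaging for GMM. *Journal of Econometrics* 195, 187–208.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Kang, H., A. Zhang, T. T. Cai, and D. S. Small (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *Journal of the American Statistical Association* 111, 132–144.

Kline, P. (2026). Repairing locally misspecified GMM: an empirical Bayes approach. arXiv:2608.23925.

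Kolesár, M., R. Chetty, J. Friedman, E. Glaeser, and G. W. Imbens (2015). Identification and inference with many invalid instruments. *Journal of Business and Economic Statistics* 33, 474–484.

Kotekal, S. and C. Gao (2025). Optimal estimation of the null distribution in large-scale inference. *IEEE Transactions on Information Theory* 71.

Lee, J. H. (2026). Profiled Anderson–Rubin test: robust inference allowing for direct effects of instruments. arXiv:2609.18150.

Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. *Econometrica* 71, 1027–1048.

Patel, A., F. J. DiTraglia, V. Zuber, and S. Burgess (2021). Selection of invalid instruments can improve estimation in Mendelian randomization. arXiv:2107.01513. Later titled *Selecting invalid instruments to improve Mendelian randomization with two-sample summary data*.

Rasines, D. G. and G. A. Young (2023). Splitting strategies for post-selection inference. *Biometrika* 110, 597–614.

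Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, Q., S. Chai, and C. Gao (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

Zhao, Q., Y. Chen, J. Wang, and D. S. Small (2019). Powerful three-sample genome-wide design and robust statistical inference in summary-data Mendelian randomization. *International Journal of Epidemiology* 48, 1478–1492.

Zhao, Q., J. Wang, G. Hemani, J. Bowden, and D. S. Small (2020). Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score. *Annals of Statistics* 48, 1742–1769.

# SUPPLEMENTARY MATERIAL: THEORETICAL RESULTS

## Notation

Let $[x]_M$ denote $x$ clipped to $[-M,M]$, and let TV denote total variation. Without an argument, $T_j$ and $U_j$ are evaluated at the true $\theta$. Increasing the arctangent of their argument by $\gamma$ applies the rotation
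$$(T,U)\mapsto(T\cos\gamma+U\sin\gamma,\ U\cos\gamma-T\sin\gamma). \tag{S.1}$$
A change of $x/\sqrt p$ in the argument corresponds to $\gamma=x/(\omega^2\sqrt p)+O(1/p)$.

Let $\bar\psi(m,t)$ be the mean of $\psi$ under $N((m,t),I_2)$. For $\psi\in\mathcal P$, this is a polynomial that vanishes at $t=0$, and every such polynomial arises in this way. From (1),
$$\langle s,\psi\rangle=\omega^{-2}\int m\,\partial_t\bar\psi(m,0)\,G(dm),\qquad \langle k_\Lambda,\psi\rangle=\int\frac{\bar\psi(m,\tau/\omega)}{\tau}\,\Lambda(dm,d\tau). \tag{S.2}$$

## The limit experiment

**Lemma S.1** (Valid instruments).

(i) Under Assumptions 1–2, if $\sigma_p^2\to\sigma^2$, then $\xi_p=\sqrt p(\hat\theta_V-\theta)$ converges in distribution to $N(0,\sigma^2)$, and $\xi_p^2$ is uniformly integrable.

(ii) There is a prior on the valid strengths under which $\sigma_p^2\to\sigma^2$ in probability, and the valid data have the following property. For each $h$, the log-likelihood ratio of $\theta_0+h/\sqrt p$ against $\theta_0$ is $h\Delta_V-h^2/(2\sigma^2)+o_P(1)$, where $\Delta_V\xrightarrow{D}N(0,\sigma^{-2})$ under $\theta_0$.

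*Proof.* (i) Let $\tilde\theta$ be the truncated LIML estimator, $A=\sum_VT_jU_j$ and $Q=\sum_V(T_j^2-U_j^2)$. By (S.1), the LIML objective is a constant minus $\frac12Q\cos2\gamma+A\sin2\gamma$. When $Q>0$, it is minimised at $\gamma=\frac12\arctan(2A/Q)$.

We have $\mathbb EA=0$, and $\mathbb EQ=\sum_V\mu_j^2$ is of exact order $p$. Both $A$ and $Q$ are Gaussian quadratics with variance $O(p)$, so their central moments of order $r$ are $O(p^{r/2})$. Hence $|\tilde\theta-\theta|\le C|A|/p$ outside an event of probability $O(p^{-4})$. It follows that $\tilde\xi_p=\sqrt p(\tilde\theta-\theta)$ has bounded fourth moments, and that
$$\tilde\xi_p=\sqrt p\,\omega^2A/\mathbb EQ+o_P(1).$$
In case (a), $A=\sum_V\mu_jU_j+o_P(\sqrt p)$, which proves (i).

In case (b), define $s_V$ and the inner product as in Section 3.2, with $G_V$ in place of $G$. For $r\ge1$, let $\psi_r$ be the projection of $s_V$ on the span of $\{T^aU:a\le r\}$, rescaled so that $\langle s_V,\psi_r\rangle=1$. Its coefficients are continuous in $\theta$ and finitely many moments of $G_V$. Estimate these by $\tilde\theta$ and averages of $\mathrm{He}_a(T_j(\tilde\theta))$, and set
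$$\tilde\theta_r=\tilde\theta+p^{-1/2}\Big[\sqrt p\,|V|^{-1}\textstyle\sum_V\hat\psi_r\big(T_j(\tilde\theta),U_j(\tilde\theta)\big)\Big]_r .$$
By Taylor expansion in $\gamma$ and (S.2), the expression in brackets is $\zeta_{r,p}-\tilde\xi_p+o_P(1)$, where $\zeta_{r,p}=\sqrt p\,|V|^{-1}\sum_V\psi_r(T_j,U_j)$.

Along any convergent sequence of $(\theta,G_V)$, the error $\sqrt p(\tilde\theta_r-\theta)$ therefore converges, with its second moment, to $\tilde\xi+[\zeta_r-\tilde\xi]_r$. Here $(\tilde\xi,\zeta_r)$ is centred normal, and $\mathrm{Var}\,\zeta_r=\|\psi_r\|^2/v$. The possible $(\theta,G_V)$ lie in a compact set on which $I(G_V)$ is bounded away from zero. So this convergence is uniform in the Wasserstein-2 distance, and Dini's theorem gives $\mathrm{Var}\,\zeta_r\downarrow\sigma^2$ uniformly as $r\to\infty$. Taking $\hat\theta_V=\tilde\theta_{r(p)}$, with $r(p)\to\infty$ slowly enough, proves (i).

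(ii) In case (a), fix strengths with $p/\eta_V=\sigma^2$ at $\theta_0$. The mean of $(T_j(\theta_0),U_j(\theta_0))$ is $\mu_j(\cos\gamma,\sin\gamma)$. The normal likelihood gives the claim with $\Delta_V=p^{-1/2}\omega^{-2}\sum_V\mu_jU_j(\theta_0)$.

In case (b), draw the strengths independently from a limit point of $G_V$ along a local sequence. The claim is then expansion (S.3) below, with no pleiotropy and with $|V|$ observations. That expansion does not use this lemma. ∎

**Lemma S.2** (Convergence of moments). If $L<\infty$, $\nu_p\to\nu$ and $\Lambda_p\to\Lambda$, then for $\psi_1,\dots,\psi_r\in\mathcal P$,
$$(\xi_p,\hat D(\psi_1),\dots,\hat D(\psi_r))\xrightarrow{D}(\xi,D(\psi_1),\dots,D(\psi_r)),$$
and the squared coordinates are uniformly integrable. Boundary values of $\nu$, and $G=\delta_0$, are allowed.

*Proof.* The additional variants are independent of $\hat\theta_V$. Condition on $\xi_p=x_p\to x$, let $\gamma$ be the corresponding angle, and put $t_j=\tau_j/\omega$. By (S.1), the conditional mean of $\hat D(\psi)$ is
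$$p^{-1/2}\sum_j\bar\psi(\mu_j,t_j)+\sqrt p\,\gamma\cdot p^{-1}\sum_j(t_j\partial_m\bar\psi-\mu_j\partial_t\bar\psi)(\mu_j,t_j)+O(p^{-1/2}).$$
The empirical distribution of $(\mu_j,t_j)$ converges to $G\otimes\delta_0$. By (S.2), the mean converges to $\langle k_\Lambda-xs,\psi\rangle$. Since $\bar\psi(m,0)=0$, the conditional covariances converge to $\langle\psi,\psi'\rangle$.

The summands are conditionally independent with bounded fourth moments, so Lyapunov's theorem applies. The conditional mean is always at most $C(1+|\xi_p|)$ in absolute value, and the conditional fourth central moment is bounded. Lemma S.1 completes the proof. ∎

**Lemma S.3** (Approximation of rules). Let $L<\infty$ and $0<\varepsilon<\alpha/8$.

(i) The map $\Lambda\mapsto k_\Lambda$ is continuous from $\mathcal K$ to $H$. Over rules bounded by $M$, the risk, coverage and expected length are equicontinuous in $\Lambda$.

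(ii) For any rule $d$, there is a moment rule $d'$ with $R(d',\Lambda)\le R(d,\Lambda)+\varepsilon$ on $\mathcal K$.

(iii) For any interval rule with coverage at least $1-\alpha-\varepsilon$ on $\mathcal K$, there is a moment interval rule with coverage at least $1-\alpha+\varepsilon$ on $\mathcal K$. Its expected length is larger by at most $C\varepsilon$ at each $\Lambda$, where $C$ depends only on $\alpha$ and $\sigma$.

*Proof.* (i) The integrand in (1) is continuous in $(m,\tau)$ and bounded by $Ce^{C(|T|+|U|)}$. Dominated convergence gives continuity. Conditionally on $\xi$, the laws of $D$ under $\Lambda$ and $\Lambda'$ are within TV distance $\|k_\Lambda-k_{\Lambda'}\|$. Since $(\xi+d)^2\le(|\xi|+M)^2$, equicontinuity follows.

(ii) Clipping costs little, because
$$(\xi+[d]_M)^2\le(\xi+d)^2+4\xi^21\{|\xi|>M\}.$$
So suppose that $|d|\le M$, and represent its randomisation by $\zeta\sim N(0,1)$. Under $\Lambda=0$, the rule is a limit in probability of Lipschitz functions, bounded by $M$, of $\zeta$ and finitely many $D(\psi_i)$ with $\psi_i\in\mathcal P$. By Cauchy–Schwarz, $\mathbb P_\Lambda(E)\le e^{\|k_\Lambda\|^2/2}\mathbb P_0(E)^{1/2}$ for every event $E$. The convergence is therefore uniform on $\mathcal K$, and so is the convergence of the risks.

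Finally, replace $\zeta$ by $D(\mathrm{He}_c(U))/\sqrt{c!}$, where $c\ge2$ exceeds the degrees of the $\psi_i$. This variable is independent of $\xi$ and the $D(\psi_i)$. It is normal with unit variance and mean at most $LB^{c-1}/\sqrt{c!}$ in absolute value. For large $c$, the replacement is negligible in TV.

(iii) Clip both endpoints at an $M$ with $\mathbb P(|\xi|>M)\le\varepsilon$. This does not increase the length, and it loses at most $\varepsilon$ of coverage. With probability $8\varepsilon/\alpha$, use instead a constant interval with coverage $1-\alpha/2$. The coverage is now at least $1-\alpha+2\varepsilon$. Widen the interval by $\varepsilon$ on each side, and approximate its endpoints as in (ii). ∎

The next lemma converts fixed parameters into priors. Giving these priors exactly the same distribution of strengths prevents the $T_j$ from revealing which prior generated the data.

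**Lemma S.4** (Priors that respect the restriction). Under Assumptions 1–4 with $L<\infty$, let $\Lambda^1,\dots,\Lambda^r\in\mathcal K$. There are distributions $Q_p^i$ on $[-B,B]^2$ such that:

(i) they have a common first marginal $G_p^*$, which converges to $G$;

(ii) the measures $\sqrt p\,\tau\,Q_p^i(dm,d\tau)$ have bounded TV and converge to $\Lambda^i$;

(iii) for $p$ independent draws from $Q_p^i$, the vector $\tau$ lies in $\mathcal C_p$ with probability tending to one, and $(G_p,\Lambda_p)\to(G,\Lambda^i)$ in probability.

*Proof.* For each $i$, take a local sequence from Assumption 4. Partition $[-B,B]$ into finitely many intervals whose interior endpoints are not atoms of $G$, and round each strength to the midpoint of its interval. Let $G_p^i$ be the resulting empirical distributions.

Let the mesh tend to zero slowly enough. The limits $\Lambda^i$ are then unchanged, and the total mass $c_p$ of the pointwise maximum $\max_iG_p^i$ tends to one. Put
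$$G_p^*=c_p^{-1}\max_iG_p^i,\qquad \varepsilon_p=1-c_p^{-1}+p^{-1/10},$$
so that $(1-\varepsilon_p)G_p^i\le G_p^*$.

Order the variants of sequence $i$ by decreasing $|\tau_j|$, and set $\tau_j=0$ for $j\le p^{1/4}$. This changes $\Lambda_p$ by $O(p^{-1/4})$ in TV. Let $E_p^i$ be the empirical distribution of the resulting pairs, and define
$$Q_p^i=(1-\varepsilon_p)E_p^i+\{G_p^*-(1-\varepsilon_p)G_p^i\}\otimes\delta_0 .$$
Parts (i) and (ii) follow.

For (iii), let $N_l$ count the draws that copy an index in $(p^{1/4},l]$. It is zero for $l\le p^{1/4}$, and otherwise binomial with mean at most $(1-\varepsilon_p)l$. Chernoff's inequality gives
$$\mathbb P(N_l>l\text{ for some }l)\le\sum_{p^{1/4}<l\le p}e^{-\varepsilon_p^2l/2}\le p\,e^{-p^{1/20}/2}\to0.$$
Outside this event, the $l$-th largest drawn $|\tau_j|$ is at most the $l$-th largest original one, for every $l$. Assumption 3 then puts the drawn vector in $\mathcal C_p$.

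For continuous $F$, the variance of $\int F\,d\Lambda_p$ is at most $C\int|\tau|\,dQ_p^i=O(p^{-1/2})$. Together with (i), (ii) and the law of large numbers, this proves the rest of (iii). ∎

**Lemma S.5** (Representation). Let $P_p^{h,i}$ be the law of the data when $\theta=\theta_0+h/\sqrt p$ and the other parameters have the priors of Lemmas S.1 and S.4. Let $S_p$ be any statistics with values in a compact metric space. There are a subsequence and a randomised statistic $S$ in (2) such that, for every $(h,i)$, the law of $S_p$ under $P_p^{h,i}$ converges to that of $S$ under $(h,\Lambda^i)$.

*Proof.* Evaluate $T_j,U_j$ at $\theta_0$. As reference law, take $h=0$ and the prior $G_p^*\otimes\delta_0$. One additional variant then has density $q_p^0=f_p(T)\phi(U)$, where $f_p=G_p^**\phi$. Under $P_p^{h,i}$ its density is
$$q_p=\int\phi(T-m\cos\gamma+t\sin\gamma)\,\phi(U-m\sin\gamma-t\cos\gamma)\,Q_p^i(dm,d\tau),$$
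where $t=\tau/(1+\theta^2)^{1/2}$ and $\sqrt p\,\gamma\to h/\omega^2$.

Put $u_p=\sqrt p(q_p/q_p^0-1)$. By Lemma S.4(i), setting $\gamma=0$ in this expression gives
$$\int\frac{\phi(T-m)}{f_p(T)}\,\frac{e^{tU-t^2/2}-1}{\tau}\ \sqrt p\,\tau\,Q_p^i(dm,d\tau),$$
which converges pointwise to $k_{\Lambda^i}$. The derivative of the integrand of $q_p$ at $\gamma=0$ is $(mU-tT)\phi(T-m)\phi(U-t)$, and $Q_p^i\to G\otimes\delta_0$. Hence $u_p\to hs+k_{\Lambda^i}$ pointwise.

The mean value theorem and Lemma S.4(ii) give $|u_p|\le Ce^{C(|T|+|U|)}$. Also $q_p^0\le e^{B|T|}\phi(T)\phi(U)$, and $f_p\to f$. Under $q_p^0$, therefore, $u_p-hs-k_{\Lambda^i}\to0$ in mean square, and $u_p$ has bounded third absolute moments. The functions $u_p$, $s$ and $k_{\Lambda^i}$ all have mean zero under $q_p^0$. Expanding the logarithm gives
$$\sum_j\log\{1+p^{-1/2}u_p(T_j,U_j)\}=p^{-1/2}\sum_j(hs+k_{\Lambda^i})(T_j,U_j)-\tfrac12\|hs+k_{\Lambda^i}\|^2+o_P(1). \tag{S.3}$$

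Adding Lemma S.1(ii), the full log-likelihood ratio is
$$h\Delta_p^0+\Delta_p^i-\tfrac12\big(h^2/\sigma^2+\|hs+k_{\Lambda^i}\|^2\big)+o_P(1).$$
The vector $\Delta_p$ does not depend on $h$. By the central limit theorem, it converges to
$$\Delta=\big(Z_V/\sigma^2+Z(s),\ Z(k_{\Lambda^1}),\dots,Z(k_{\Lambda^r})\big),$$
evaluated under $h=0$ and $\Lambda=0$. Thus the likelihood ratios converge to those of (2).

Along a subsequence, $(S_p,\Delta_p)$ converges in distribution under the reference law. Generate $S$ from the limiting conditional law given $\Delta$. Le Cam's third lemma gives the claim, as in van der Vaart (1998, proof of Theorem 7.10). ∎

**Proof of Theorem 1 (Complete class).**

*Part (i).* Apply Lemma S.2. Given finitely many $D(\psi_i)$, the variable $\xi$ is non-degenerate normal, so the boundary of the coverage event has probability zero.

*Part (ii).* Choose $M$ with $4\mathbb E\,\xi^21\{|\xi|>M\}\le\varepsilon$. By Lemma S.3(i), partition $\mathcal K$ into finitely many cells, on each of which the risk of every rule bounded by $M$ varies by at most $\varepsilon$. In each cell, choose $\Lambda^i$ so that $\mathrm{AMSE}(\hat\theta,\Lambda^i)$ is at most its infimum over the cell plus $\varepsilon$.

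Apply Lemma S.5 to $\sqrt p(\hat\theta-\theta_0)\in[-\infty,\infty]$, obtaining $S$. Fix $(h,i)$. By Lemmas S.1(ii) and S.4(iii), there are parameter sets of prior probability tending to one such that any sequence drawn from them is local and has $\Lambda_p\to\Lambda^i$. So, for every $N$,
$$\mathbb E_{h,\Lambda^i}\min\{(S-h)^2,N\}\le\mathrm{AMSE}(\hat\theta,\Lambda^i).$$
Monotone convergence removes the truncation.

Write $S=Z_V+e(Z_V,D,\zeta)$, where $\zeta$ is the randomisation. Clip $e$ at $M$, which costs at most $\varepsilon$ in risk. The law of $(\xi,D,\zeta)$ does not depend on $h$.

Now draw $h$ uniformly from $[-A,A]$. Given $(\xi,D,\zeta)$, the law of $Z_V=h+\xi$ is within TV distance $|\xi|/(2A)$ of the uniform law on $[-A,A]$. Let $x$ be an independent draw from that uniform law, and define the rule $d=[e(x,D,\zeta)]_M$. Then
$$R(d,\Lambda^i)\le\mathrm{AMSE}(\hat\theta,\Lambda^i)+\varepsilon+\mathbb E\{(|\xi|+M)^2|\xi|\}/(2A).$$
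For large $A$, the choice of cells gives $R(d,\Lambda)\le\mathrm{AMSE}(\hat\theta,\Lambda)+4\varepsilon$ throughout $\mathcal K$. Lemma S.3(ii) and part (i) complete the proof, since $\varepsilon$ is arbitrary.

*Part (iii).* Choose $M$ with $\mathbb P(|\xi|>M)\le\varepsilon$. Choose cells on which coverage and expected length vary by at most $\varepsilon$, and points $\Lambda^i$ that nearly minimise $\mathrm{Len}(CI,\cdot)$ in each cell.

Apply Lemma S.5 to the pair of rescaled endpoints. The set of endpoint pairs that cover $h$ is closed, so the limiting interval has coverage at least $1-\alpha$ at every $(h,\Lambda^i)$. The length of its intersection with $[-N,N]$ is a bounded continuous function of the endpoints. Its expected length is therefore at most $\mathrm{Len}(CI,\Lambda^i)$.

Subtract $Z_V$ from both endpoints, clip at $M$, and average over $h$ as in part (ii). For large $A$, this gives an interval rule with coverage at least $1-\alpha-3\varepsilon$ and expected length at most $\mathrm{Len}(CI,\Lambda)+3\varepsilon$ on $\mathcal K$. Apply Lemma S.3(iii) and part (i). ∎

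**Proof of Theorem 2 (Exact minimax values).**

Theorem 1 and Lemma S.3 give both formulas. It remains to attain them without knowing $\nu$.

Write $R_\nu(d,\Lambda)$ for the risk. For a moment rule, it is jointly continuous in $(\nu,\Lambda)$ by (S.2). For each $r$, take a countable family of Lipschitz functions of the first $r$ Hermite products, bounded by $r$, that is dense among such functions under locally uniform convergence. Enumerate all these rules as $d_1,d_2,\dots$. By Lemma S.3, $\inf_i\sup_{\mathcal K}R_\nu(d_i,\Lambda)=R^*$ at every $\nu$.

Fix a large integer $N$. We split the data by adding noise, as in Rasines and Young (2023). With independent $E_j\sim N(0,I_2)$, form the *training* and *working* copies
$$(X_j,Y_j)+NE_j\qquad\text{and}\qquad(1+N^{-2})^{-1/2}\{(X_j,Y_j)-E_j/N\}.$$
They are independent. The working copy follows the original model with the same $\theta$, and with $\mu$ and $\tau$ multiplied by $(1+N^{-2})^{-1/2}$. In particular, $\tau$ stays in $\mathcal C_p$. Denote its summaries by $(\nu_p',\Lambda_p')$. We allow the variance to range over $[1/(2B),2B]$, which does not affect Lemmas S.1 and S.2.

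For fixed $N$, the training copy gives a uniformly consistent estimator $\hat\nu$ of $\nu_p'$. LIML on $V$ estimates $\theta$. Hermite polynomials scaled to the known variance $1+N^2$ estimate $p^{-1}\sum_V\mu_j^2$ and the moments of $G_p$, and in case (b) those of $G_V$. Moments determine weak convergence on $[-B,B]$.

Let $\mathcal A_p(\nu',a)$ be the set of pairs $(\nu_p,\Lambda_p)$ generated by allowed parameters with $\nu_p$ at distance less than $a$ from $\nu'$. Choose $i\le N$ to minimise the supremum of the limiting risk of $d_i$ over $\mathcal A_p(\hat\nu,1/N)$, taking $i=1$ if this set is empty. Apply $d_i$ to the working copy, and call the result $\hat\theta$.

By Lemma S.2 and compactness, the actual risk of each of $d_1,\dots,d_N$ differs from $R_{\nu_p'}(d_i,\Lambda_p')$ by $o(1)$, uniformly in the parameters. The choice of $i$ is independent of the working copy. So, for $p$ beyond some $p_N$ and all parameter values,
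$$p\,\mathbb E(\hat\theta-\theta)^2\le\min_{i\le N}\ \sup_{(\nu',\Lambda')\in\mathcal A_p(\nu_p',2/N)}R_{\nu'}(d_i,\Lambda')+1/N .$$
Let $N=N(p)\to\infty$ slowly enough that $p\ge p_{N(p)}$. Along a local sequence, all limit points of pairs in these sets lie in $\{\nu\}\times\mathcal K$. Hence $\mathrm{AMSE}(\hat\theta)\le\sup_{\mathcal K}R_\nu(d_i,\Lambda)$ for every $i$, as required.

For intervals, enumerate pairs of rules, starting with a constant interval that has coverage above $1-\alpha$ whenever $\sigma^2\le2B$. Among the first $N$ pairs, consider those with limiting coverage at least $1-\alpha$ throughout $\mathcal A_p(\hat\nu,1/N)$. Choose the one with the smallest worst-case expected length on that set.

The same argument shows that the resulting interval is honest. Any fixed pair with coverage strictly above $1-\alpha$ on $\mathcal K$ is eventually eligible whenever $\hat\nu$ is within $1/N$ of $\nu_p'$. By Lemma S.3(iii), such pairs approach $\ell^*$. ∎

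## The gain in precision

**Lemma S.6** (Examples). The $\ell_q$ and sparsity restrictions satisfy Assumption 4, with the sets $\mathcal K$ given in Section 2.4.

*Proof.* Under the $\ell_q$ restriction with $q<\infty$, the TV of $\Lambda_p$ on $\{|\tau|>a\}$ is at most $a^{1-q}L^qp^{(1-q)/2}\to0$. For $q=\infty$ it is eventually zero. So every limit is supported on $\{\tau=0\}$. Hölder's inequality gives $|\int F(m)\,d\Lambda|\le L\|F\|_{L^{q'}(G)}$ for continuous $F$, and duality gives the density $t$.

Conversely, for continuous $t$ of norm below $L$, take strengths in the support of $G$ and set $\tau_j=t(\mu_j)/\sqrt p$. These limits are weakly dense in the stated set, and the set of limits along the full sequence is closed.

Under sparsity, $p^{-1/2}\sum_{\tau_j\ne0}\delta_{(\mu_j,\tau_j)}$ has mass at most $L/B$. Conversely, any $\Pi$ of such mass can be approximated by at most $L\sqrt p/B$ points of mass $p^{-1/2}$, which do not affect $G$. ∎

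**Lemma S.7** (Two bounds on $J$). Suppose that Assumptions 1–4 hold with $L<\infty$.

(i) If $\psi\in\mathcal P$, $\langle s,\psi\rangle=1$ and $\sup_{\mathcal K}|\langle k_\Lambda,\psi\rangle|\le\rho$, then $J\ge1/(\rho^2+\|\psi\|^2)$. If also $\rho\to\infty$ and $\|\psi\|/\rho\to0$, with $\sigma$ fixed, then $J\ge(\pi^2-o(1))/\rho^2$.

(ii) If $\{k_\Lambda:\Lambda\in\mathcal K\}$ contains a segment $\{k_0+u(\rho s+e):|u|\le1\}$, then $J\le(\pi^2+\|e\|^2)/\rho^2$.

*Proof.* (i) Put $\beta=\langle k_\Lambda,\psi\rangle$. The rule $\lambda D(\psi)$ has error
$$(1-\lambda)\xi+\lambda\{\beta+W(\psi)\}. \tag{S.4}$$
Minimising its worst-case risk over $\lambda$ gives the first bound.

Next, $D(\psi)\sim N(\beta,a)$ with $a=\sigma^2+\|\psi\|^2$. The variable $\xi+(\sigma^2/a)\{D(\psi)-\beta\}$ is independent of $D(\psi)$. So, for any function $\hat\beta$ of $D(\psi)$, the rule $(\sigma^2/a)\{D(\psi)-\hat\beta\}$ has risk
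$$\sigma^2-\sigma^4/a+(\sigma^4/a^2)\,\mathbb E(\hat\beta-\beta)^2 .$$
Bickel (1981) shows that the minimax risk for a unit-variance normal mean in $[-x,x]$ is $1-\pi^2/x^2+o(x^{-2})$ as $x\to\infty$. Taking $x=\rho/\sqrt a$ gives $R^*\le\sigma^2-(\pi^2-o(1))\sigma^4/\rho^2$.

(ii) On the segment, take $h=-u\rho$. The mean of $Z$ is then $k_0-he/\rho$, so the Fisher information for $h$ is $\sigma^{-2}+\|e\|^2/\rho^2$. The prior density $\rho^{-1}\cos^2\{\pi h/(2\rho)\}$ on $[-\rho,\rho]$ has information $\pi^2/\rho^2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk is at least the reciprocal of the sum of these two quantities. ∎

The remaining proofs use the following measures. Bernstein's inequality states that $|P'(0)|\le n\max_{[-1,1]}|P|$ for polynomials of degree at most $n$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $[-1,1]$, of TV at most one, such that
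$$\int x\,d\chi=1/n,\qquad\int x^c\,d\chi=0\quad(c=0\text{ or }2\le c\le n). \tag{S.5}$$
Let $\chi_0$ be $|\chi|$ completed to a probability measure by an atom at zero. Then $\chi_0+u\chi$ is a probability measure whenever $|u|\le1$.

**Proof of Theorem 3 (Value of the additional variants).**

*Part (i).* Here $\mathcal K=\{0\}$, and (2) is a normal location problem with information $\sigma^{-2}+\|s\|^2$. Since $0\in\mathcal K$ for every finite $L$, we also have $J\le\|s\|^2\le B^2$ in general.

*Part (ii).* By (S.2), $\langle s,TU\rangle=\omega^{-2}\int m^2\,dG>0$ and $|\langle k_\Lambda,TU\rangle|\le BL$. Lemma S.7(i) gives the lower bound on $J$.

As $\lambda\downarrow0$, the normal error (S.4) has standard deviation $\sigma(1-\lambda)+O(\lambda^2)$ and bias $O(\lambda)$. The $1-\alpha$ quantile of $|N(x,1)|$ is smooth and even in $x$. So an honest half-length is $z\sigma(1-\lambda)+O(\lambda^2)$, and $\ell^*<2z\sigma$.

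For the upper bound on $J$, part (i) lets us assume that $L\ge1$. Take $\tau^*\in\mathcal C_p$ with $p^{-1/2}\sum_j|\tau_j^*|\to L$, and put $a_j=|\tau_j^*|/B$. Along a subsequence, $p^{-1/2}\sum_ja_j\delta_{a_j}$ converges to a measure $\Gamma$ on $[0,1]$ of mass $L/B$.

For $|u|\le1$, draw $(\mu_j,x_j)$ independently from $G(dm)\{\chi_0+(um/B)\chi\}(dx)$, and set $\tau_j=a_jx_j$. Then $\tau\in\mathcal C_p$. For continuous $F$, the integral $\int F\,d\Lambda_p$ has variance $O(p^{-1/2})$, and its mean converges to
$$\iiint xF(m,ax)\,\{\chi_0+(um/B)\chi\}(dx)\,G(dm)\,\Gamma(da).$$
The measure so defined belongs to $\mathcal K$. By (1), its score is $k_0+uk_1$, where $k_0$ does not depend on $u$ and
$$k_1=\frac{\mathbb E(\mu\mid T)}B\sum_{c\ge1}\frac{\mathrm{He}_c(U)}{\omega^c\,c!}\int a^{c-1}\,d\Gamma\int x^c\,d\chi .$$
By (S.5) and Hermite orthogonality, $k_1=\rho s+e$, with
$$\rho=\frac{\omega L}{B^2n},\qquad\|e\|^2\le L^2\sum_{c>n}\frac1{c!}\le\frac{L^2}{n!}. \tag{S.6}$$
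Take the least $n\ge1$ with $n!\ge L^4$. Then $n\le C\kappa(L)$ and $\|e\|\le1/L$, and Lemma S.7(ii) gives the upper bound.

If $\mathcal C_p$ is convex, it contains the constant vector with entries $\bar\tau=p^{-1}\sum_j|\tau_j^*|$, which is an average of permutations. Taking $\tau_j=u\bar\tau\mu_j/B$ gives a segment with $\rho=\omega L/B$ and $e=0$. This removes the logarithmic factor.

*Part (iii).* For finite $L'$, intersect $\mathcal C_p$ with $\{\sum_j|\tau_j|\le L'\sqrt p\}$. By scaling, this smaller restriction has index $L'$, and it satisfies Assumption 4 along a subsequence. Its minimax values are lower bounds for the original ones. Letting $L'\to\infty$ in part (ii) gives $R^*\ge\sigma^2$, which $\hat\theta_V$ attains.

For intervals, take $u$ uniform on $[-1,1]$ in the segment (S.6) for $L'$. Then
$$D=\langle k_0+(u\rho-\xi)s+ue,\cdot\rangle+W.$$
Delete $ue$ and replace $u\rho-\xi$ by $u\rho$. This changes the law of $(\xi,D)$ by at most $\epsilon=\|e\|+\mathbb E|\xi|/(2\rho)$ in TV, and it makes $D$ independent of $\xi$.

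An interval of length $x$ that is independent of $\xi$ covers $-\xi$ with probability at most $g(x)=2\Phi\{x/(2\sigma)\}-1$. This function is concave and takes values in $[0,1]$. Any interval rule with coverage at least $1-\alpha$ on the segment therefore satisfies
$$1-\alpha\le\mathbb E\,g(d^+-d^-)+2\epsilon\le g\big(\mathbb E(d^+-d^-)\big)+2\epsilon .$$
As $L'\to\infty$, we have $\epsilon\to0$. So $\ell^*\ge2z\sigma$, which the Valid interval attains. ∎

**Proof of Corollary 1 (Direct effects of any size).**

If $L=\infty$, apply Theorem 3(iii) to the bounded submodel with restriction $\mathcal C_p\cap[-1,1]^p$.

If $L<\infty$, take $\psi=TUe^{-(T^2+U^2)/2}$, for which $\bar\psi(m,t)=\frac18mt\,e^{-(m^2+t^2)/4}$. The function $\psi$ is bounded, $|\bar\psi(m,t)|\le C\min(|t|,1)$, and the first two derivatives of $\bar\psi$ along rotations are bounded and continuous.

The proof of Lemma S.2 therefore applies along subsequences. It gives $\hat D(\psi)\xrightarrow{D}\beta-\xi\langle s,\psi\rangle+W(\psi)$, jointly with $\xi_p$ and with second moments, where $|\beta|\le CL$. Also $\langle s,\psi\rangle>0$ by (S.2). After rescaling $\psi$, the linear rule in (S.4) has worst-case risk below $\sigma^2$ for small $\lambda>0$. ∎

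**Proof of Theorem 4 (Sharp constants).**

*Part (i).* For $\Lambda\in\mathcal K$, let $\Lambda^\circ$ be its image under $(m,\tau)\mapsto(m,0)$. We first show that $\Lambda^\circ\in\mathcal K$.

Take a local sequence for $\Lambda$. Let $A=\{j:|\tau_j|>p^{-1/8}\}$ and $r=\lceil p^{1/8}\rceil$, so that $r|A|=O(p^{3/4})$. The $r|A|$ smallest values of $|\tau_j|$ sum to $o(\sqrt p)$. Set them to zero, assign $r$ of these variants to each $j\in A$, and give them strength $\mu_j$. Now average $\tau$ within each group of $r+1$ variants.

By convexity and permutation invariance, the result lies in $\mathcal C_p$. Its largest absolute entry tends to zero, while the limits of $G_p$ and of the first marginal of $\Lambda_p$ are unchanged. Hence $\Lambda^\circ\in\mathcal K$.

Let $H_1=\{w(T)U\}\subset H$. Then $s\in H_1$, and $k_{\Lambda^\circ}$ is the projection of $k_\Lambda$ on $H_1$. Given a moment rule $d$, replace $D$ on $H_1^\perp$ by independent noise with the law of $W$, and average over that noise. By Jensen's inequality, the resulting rule $\bar d$ has $R(\bar d,\Lambda)\le R(d,\Lambda^\circ)$. It is non-randomised and depends only on $D$ restricted to $H_1$. The proof of Lemma S.3(ii) therefore approximates it by weighting rules.

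*Part (ii).* Taking $t(m)=uLm/(\omega\|b\|_q)$ gives a segment with $k_0=e=0$ and $\rho=L/\|b\|_q$. So $J\le\pi^2\|b\|_q^2/L^2$.

Conversely, for $\psi=w(T)U$, equation (S.2) gives
$$\sup_{\mathcal K}\frac{|\langle k_\Lambda,\psi\rangle|}{|\langle s,\psi\rangle|}=\frac{L\|\bar w\|_{L^{q'}(G)}}{\big|\int(m/\omega)\,\bar w\,dG\big|}.$$
By duality and the density of polynomials in $L^{q'}(G)$, a fixed $w$ makes this at most $(1+\varepsilon)L/\|b\|_q$. Apply Lemma S.7(i), and let $\varepsilon\downarrow0$.

*Part (iii).* For $|u|\le1$, let $\Pi_u$ be the image, under $\tau=Bx$, of
$$\frac LB\cdot\frac{|m|\,G(dm)}{\omega\|b\|_1}\,\{\chi_0+u\,\mathrm{sgn}(m)\chi\}(dx).$$
It has mass $L/B$. By (1) and (S.5), the scores of the measures $\tau\,\Pi_u$ form a segment with
$$\rho=\frac{L}{n\|b\|_1},\qquad e\perp H_1,\qquad\|e\|^2\le CL^2\sum_{c>n}\frac{B^{2c}}{c!}.$$
Take $n=\lceil(2+\varepsilon)\log L/\log\log L\rceil$. Then $n!=L^{2+\varepsilon+o(1)}$ and $B^{2n}=L^{o(1)}$, so $\|e\|\to0$. Lemma S.7(ii) gives the upper bound for $J$.

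For weighting rules, take $n=1$. Their risks do not depend on $e$, so the same lemma with $e=0$ gives $J_w\le\pi^2\|b\|_1^2/L^2$.

For the lower bounds, fix a polynomial $\bar w$ with $|\bar w|\le1$ on $[-B,B]$ and $\int(m/\omega)\bar w\,dG\ge(1-\varepsilon)\|b\|_1$. For odd $n$, let $P_n$ be the Chebyshev polynomial of degree $n$. It satisfies $P_n(0)=0$, $|P_n'(0)|=n$ and $|P_n|\le1$ on $[-1,1]$, and its coefficients are at most $3^n$ in absolute value.

Define $\psi\in\mathcal P$ by $\bar\psi(m,t)=\bar w(m)P_n(\omega t/B)$. By (S.2) and Hermite orthogonality,
$$\sup_{\mathcal K}|\langle k_\Lambda,\psi\rangle|\le\frac LB,\qquad|\langle s,\psi\rangle|\ge\frac{(1-\varepsilon)n\|b\|_1}{B},\qquad\|\psi\|^2\le C^nn!,$$
where $C$ does not depend on $n$ or $L$.

Take $n$ odd with $n\sim(2-\varepsilon)\log L/\log\log L$. Then $\|\psi\|^2\le L^{2-\varepsilon+o(1)}=o(L^2)$. After rescaling $\psi$, Lemma S.7(i) applies with $\rho=L/\{(1-\varepsilon)n\|b\|_1\}$, and gives the lower bound for $J$. With $n=1$ we have $\psi\in H_1$, which gives the lower bound for $J_w$. Finally, let $\varepsilon\downarrow0$. ∎

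**Proof of Corollary 2 (Unknown bound).**

For each integer $L$, Theorem 1 gives a rule $d_L$ with risk at most $r_0+1/L$ at zero, and at most $r_1+1/L$ on the segment $k=us$, $|u|\le L/\|b\|_2$. On this segment, the restriction of $D$ to $s^\perp$ is independent noise with a fixed law. Averaging over it, we may take $d_L$ to be a function of
$$D(s)/\|s\|^2=u-\xi+W(s)/\|s\|^2 .$$

These functions are bounded in $L^2$ under $u=0$. By Mazur's lemma, convex combinations of the tails of this sequence converge almost everywhere, along a subsequence, to a function $d$. Convexity and Fatou's lemma show that $d$ has risk at most $r_0$ at $u=0$, and at most $r_1$ for every real $u$. Clip $d$ as in Lemma S.3, at a cost of at most $\varepsilon/2$ for every $u$.

Choose a polynomial $\psi=w(T)U$ close to $s/\|s\|^2$, with $\langle s,\psi\rangle=1$. At any $\Lambda$, we have $D(\psi)=u-\xi+W(\psi)$ with $u=\langle k_\Lambda,\psi\rangle$. Apply $d$ to $D(\psi)$ plus independent normal noise of small variance.

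The total noise variance can be made arbitrarily close to $\|s\|^{-2}$. The change in TV, conditionally on $\xi$, is then small uniformly in $u$, so the risk rises by at most $\varepsilon/2$. Averaging over the added noise gives a bounded Lipschitz function of $D(\psi)$ with no greater risk. Theorem 1(i) completes the proof. ∎
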